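# Spatial Disorder and Endogenous Spillovers: Exact Minimax Rates with an Unknown Distance Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the distance kernel of a spatial autoregression is unknown, feedback through neighbors' outcomes can be imitated by a wider contextual effect. We show that the irregularity of the locations determines how well the two can be separated. The setting is one cross section with a recentered instrument and a smooth, exponentially decaying kernel. The locations are fixed, their neighborhoods grow polynomially, and they satisfy filling, scale and boundary conditions. For unnormalized weights, on a torus or a bounded region, the exact minimax rate for the feedback coefficient is set by the spatial variance of local density. For row-normalized weights on a torus, it is set by the curvature of local density, together with the variance divided by neighborhood size. A GMM estimator attains both rates. Under a polynomial rate and a nondegeneracy condition, a one-step correction gives asymptotically normal inference.

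## 1 Introduction

Spatial autoregressive (SAR) models are used to separate two mechanisms: outcomes may respond to neighbors' outcomes, or only to neighbors' covariates (Manski, 1993; Bramoullé et al., 2009). The separation normally relies on a weighting matrix chosen by the researcher. Gibbons and Overman (2012) argue that it therefore rests on functional form.

Suppose, for example, that an investment raises output thirty kilometers away. The effect may have traveled in three rounds of feedback, or in one step along a kernel that decays more slowly than assumed. The empirical question is what in the data can distinguish these accounts, and how precisely.

Two lines of work bear on this question. The first estimates the weights. Pinkse et al. (2002), Sun (2016) and Gupta et al. (2026) approximate a distance function by series, and de Paula et al. (2025) recover a general network from a panel. Niu and Xu (2026), our starting point, combine a parametric kernel with endogenous covariates and an endogenous network. They obtain identification from a separation condition, which they verify for geometries with common eigenvectors. In their simulations, fitting a Gaussian kernel to logistic data reduces coverage to as little as 0.3 percent. The second line takes the network as known and studies the loss of precision as neighborhoods grow (Lee, 2004; Hayes and Levin, 2024; Wang and Jadbabaie, 2025). The last of these papers shows that degree variation helps when weights are unnormalized. None of these works gives the best attainable precision for a given map of locations when the kernel is unknown.

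We determine that precision up to constants. Let $\Delta$ be the number of units per interaction neighborhood. Let $\tau^2\in[1,1+\Delta]$ measure the dependence allowed in the disturbance. Let $\mathcal I$ be one plus the integrated squared deviation of smoothed relative density from one, and let $\mathcal J$ be one plus the integrated squared Laplacian of that density. Under Assumptions 1–3 below, the minimax rate for the feedback coefficient is the smaller of one and

$$
\Big(\frac{\mathcal I}{\tau^2}\Big)^{-1/2}\ \text{ for unnormalized weights},\qquad
\Big(\frac{\mathcal J}{\tau^2}+\frac{\mathcal I}{\Delta}\Big)^{-1/2}\ \text{ for row-normalized weights on a torus}.
$$

Both indices can be computed from the locations alone. Sample size and neighborhood size do not determine the rate. On a toroidal grid the feedback coefficient cannot be estimated consistently. With unnormalized weights and weakly dependent errors, the same grid on a planar square allows consistent estimation, entirely because of its edge. Row normalization can discard most of the information in large-scale density variation.

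Several ingredients are borrowed. Recentered instruments come from Borusyak and Hull (2023) and Niu and Xu (2026). Our lower bound uses the fractional-linear structure behind the cross-ratio argument of Niu and Xu. The bilinear identity (4) and the use of the diagonal of the squared weighting matrix appear in de Paula et al. (2025). The term $\mathcal I/\Delta$ is a spatial counterpart of the group-size variation in Lee (2007). The index $\mathcal I$ is a smoothed version of the number variance of Torquato and Stillinger (2003).

The results require smooth kernels, polynomially growing neighborhoods, and an instrument whose conditional mean is known. They do not cover bounded degrees, or row normalization in a region with boundary.

Section 2 states the model and Section 3 builds the instruments. Section 4 gives a global separation inequality and its converse. Section 5 contains the minimax theorem and inference, Section 6 treats examples, and Section 7 concludes. Proofs are in the appendices.

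## 2 Model Setup

Distance is measured in units of the interaction range. The locations $w_1,\dots,w_N$ lie in a set $\Omega\subseteq\mathbb X$ of volume $V$, and $\Delta=N/V$. There are two geometries.

- **Torus:** $\Omega=\mathbb X=(\mathbb R/L\mathbb Z)^d$ with $L$ an integer. Functions on $\mathbb R^d$ are periodized when evaluated on $\mathbb X$.
- **Region:** $\mathbb X=\mathbb R^d$, and $\Omega$ is a union of $V$ closed unit cubes of the integer lattice.

Let $P$ be the number of unit faces on the boundary of $\Omega$, so $P=0$ on the torus. We condition on the locations and let $V\to\infty$ with $d$ fixed.

We observe $y,z\in\mathbb R^N$ satisfying

$$
y=\rho Gy+\beta_1z+\beta_2Gz+u. \tag{1}
$$

The matrix $G$ has zero diagonal. Its other entries form either sums or means:

$$
\text{(S)}\quad G_{il}=\frac{K(w_i-w_l)}{\Delta-K(0)},\qquad\qquad
\text{(M)}\quad G_{il}=\frac{K(w_i-w_l)}{\sum_{r\ne i}K(w_i-w_r)}.
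$$

The denominator in (S) only fixes the scale of the kernel. **Case (M) is considered only on the torus.**

Write $\theta=(\beta_1,\beta_2,\rho,K)$, $S=I-\rho G$, $c=\beta_2+\rho\beta_1$ and $\kappa=\rho/c$. The reduced form is $y=\Pi_\theta z+e$, where $e=S^{-1}u$ and

$$
\Pi_\theta=S^{-1}(\beta_1I+\beta_2G)=\beta_1I+cG+\kappa(cG)^2+\kappa^2(cG)^3+\cdots.
$$

We call $\kappa$ the *feedback coefficient*. It does not depend on the scale of $G$, and it vanishes exactly when $\rho=0$.

Let $g$ be the standard Gaussian density on $\mathbb R^d$. Fix $A\ge4$ and $\bar\rho>0$.

**Assumption 1 (Parameters).** The class $\mathcal K$ consists of all even probability densities on $\mathbb R^d$ with $K(0)\ge1/A_0$ and $|\partial^lK(x)|\le A_{|l|}e^{-|x|}$ for every multi-index $l$. The constants are large enough that $g$ satisfies these bounds with each $A_r$ halved. The parameter set is

$$
\Theta=\{\theta:\ |\beta_1|,|\beta_2|\le A,\ |c|\ge1/A,\ |\rho|\le\bar\rho,\ K\in\mathcal K\}.
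$$

For every $K\in\mathcal K$, the row sums of $\bar\rho G$ are at most $1-1/A$.

**Assumption 2 (Instrument and disturbance).** The $z_i$ are independent, with mean zero, variance one and sub-Gaussian norm $\|z_i\|_{\psi_2}\le A$. The vector $u$ is independent of $z$. For a given $\nu\in[0,1]$,

$$
\|\mathbf v^\top u\|_{\psi_2}\le A(\|\mathbf v\|_2+\nu\|\mathbf v\|_1)\quad\text{for all }\mathbf v\in\mathbb R^N .
$$

Put $\tau^2=1+\nu^2\Delta$. The value $\nu=0$ covers weakly dependent errors. The value $\nu=1$ allows arbitrary dependence, and a bounded mean that depends on the whole network in any way.

One group of the model of Niu and Xu (2026) reduces to (1) when the covariates equal $z\pi^\top$ plus a remainder, and the remainder and the errors are independent of $z$. Here $z$ is their residualized instrument, and $c\ne0$ corresponds to their noncancellation condition.

Let $\lambda$ be Lebesgue measure on $\mathbb X$, let $\mu=\Delta^{-1}\sum_i\delta_{w_i}$, and let $\xi=\mu-\lambda$. The function $g*\mu$ is the smoothed relative density. With $\nabla^2$ the Laplacian, define

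$$
\mathcal I=1+\int_\Omega(g*\mu-1)^2,\qquad \mathcal J=1+\int_\Omega\{\nabla^2(g*\mu)\}^2,
$$

$$
\mathcal S=\begin{cases}\mathcal I&\text{under (S)},\\ \mathcal J+\tau^2\mathcal I/\Delta&\text{under (M)},\end{cases}
\qquad\qquad \gamma=\min\{1,\tau/\sqrt{\mathcal S}\}. \tag{2}
$$

Fix an integer $m$. For a lattice point $q$, define the local discrepancies

$$
a_q=\sup_{\|\phi\|_{C^m}\le1}\Big|\int\phi\,d\xi\Big|,\qquad
j_q=\max_{|l|=2}\ \sup_{\|\phi\|_{C^{m+2}}\le1}\Big|\int\partial^l\phi\,d\xi\Big|,
$$

where $\phi$ ranges over functions supported in $q+[-1,1]^d$. Note that $j_q\le a_q$.

**Assumption 3 (Locations).**

(i) *Filling.* The unit cubes of $\Omega$ are divided into congruent cubic cells of side $\eta\le V^{-1/A}$, and $1/A\le\mu(\text{cell})/\eta^d\le A$ for every cell.

(ii) *Scale.* $\sum_{q\in\Omega}a_q^2\le A\mathcal I$. Under (M), also $\sum_qj_q^2\le A\mathcal J$.

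(iii) *Boundary.* $P\le V^{1-1/A}$. Either $P=o(\mathcal I)$, or $\mu(\text{cell})/\eta^d\to1$ uniformly over cells.

Part (ii) requires that the disorder not be concentrated at scales much finer than the interaction range. Part (iii) is automatic on the torus. The density need not be close to uniform, and no sampling model is imposed on the locations.

We write $\lesssim$ and $\asymp$ for inequalities that hold for large $V$, up to constants that are uniform over $\Theta$ and the laws in Assumption 2. Assumption 3(i) gives $\mathcal S\lesssim V$.

## 3 Disorder Instruments

The instruments compare the two-step paths that are present with those a uniform population would supply.

For a function $E(x,w)$, let $[E]$ be the matrix with entries $E(w_i,w_l)/\Delta$, and let $[E]^\circ$ be the same matrix with its diagonal set to zero. A function $B$ of one argument stands for $B(x-w)$.

Put $\bar K=K/(1-K(0)/\Delta)$ and $k=\bar K(0)/\Delta$, so that $\bar K=(1+k)K$. Let $n\equiv1$ under (S) and $n=1+\bar K*\xi$ under (M). We also write $n$ for the matrix $\operatorname{diag}(n(w_i))$. In both cases,

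$$
G=n^{-1}([\bar K]-kI).
$$

Primes refer to a second parameter $\theta'$. Define

$$
\zeta=\mu/n'-\lambda,\qquad D_\zeta(x,w)=\int\bar K(x-v)\bar K'(v-w)\,\zeta(dv).
$$

Under (S), set $\bar\zeta=0$, $\zeta_0=\zeta=\xi$, $U=D_\xi$ and $Z=0$. Under (M), set $\bar\zeta=\zeta(\mathbb X)/V$, $\zeta_0=\zeta-\bar\zeta\lambda$ and

$$
U(x,w)=D_{\zeta_0}(x,w)-\varphi(x)\bar K'(x-w),\qquad
\varphi(x)=\frac{\int D_{\zeta_0}(x,w)\bar K'(x-w)\,dw}{\int_{\mathbb X}\bar K'^2}.
$$

Under (M), let $Z$ be the diagonal part of $GG'$, centered to have trace zero.

Let $Q$ be diagonal with $Q_{ii}=\eta^d/\mu(\text{cell containing }w_i)$. The disorder instrument and its strength are

$$
T(K,K')=nQ[U]^\circ Q+\tau^2Z,\qquad
\mathcal Q(K,K')=\|U\|^2_{L^2(\Omega^2)}+\tau^2\|Z\|_F^2. \tag{3}
$$

Define $|B|_p=\max_{|l|\le p}\sup_x(1+|x|)^p|\partial^lB(x)|$. The integer $p$ depends only on $d$ and $m$ and is fixed in Appendix A. The instrument class $\mathcal H$ consists of all matrices $S^\top WS'^\top$ with $\theta,\theta'\in\Theta$ and $W$ equal to one of

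$$
W_1=\frac I{\sqrt N},\qquad
W_2=\frac{nQ[\tilde B]^\circ Q}{\sqrt V}\quad(\tilde B\text{ even},\ |\tilde B|_p\le1),\qquad
W_3=\frac{T(K,K')}{\sqrt{\mathcal S}}.
$$

Write $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$. If $\theta_0$ is the true parameter, the sample moment $(y-\Pi_\theta z)^\top Hz$ has mean $\langle H,\Pi_{\theta_0}-\Pi_\theta\rangle$.

## 4 Identification

### 4.1 Global separation

For any two parameters,

$$
Y:=S(\Pi_\theta-\Pi_{\theta'})S'=bI+c_1G-c_2G'+tGG', \tag{4}
$$

where $b=\beta_1-\beta_1'$, $c_1=\beta_2+\rho\beta_1'$, $c_2=\beta_2'+\rho'\beta_1$ and $t=\rho\beta_2'-\rho'\beta_2$. Moreover,

$$
cc'(\kappa-\kappa')=t-\rho\rho'b. \tag{5}
$$

The matrix $T$ isolates $t$ in (4). Put

$$
h(\theta,\theta')=|\beta_1-\beta_1'|+|\beta_2-\beta_2'|+|\rho-\rho'|+|K-K'|_p .
$$

**Theorem 4.1 (Global separation).** Suppose Assumptions 1 and 3 hold, and fix $\varepsilon\in(0,1)$. For $\theta,\theta'\in\Theta$, let $M=1+\sup_{H\in\mathcal H}|\langle H,\Pi_\theta-\Pi_{\theta'}\rangle|$. Then

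$$
|\kappa-\kappa'|\lesssim \frac M{\sqrt{\mathcal S}},\qquad
h(\theta,\theta')\lesssim\frac M{\sqrt{\mathcal S}}+\Big(\frac M{\sqrt V}\Big)^{1-\varepsilon}.
$$

### 4.2 Nearly equivalent structures

For the converse, we reduce the feedback and widen the kernel so that the two changes cancel in a uniform population. With $g^{*r}$ the $r$-fold convolution, let

$$
K_s=(1-s)\sum_{r\ge1}s^{r-1}g^{*r}.
$$

Each $K_s$ is a mixture of Gaussian kernels, and hence a decreasing function of distance.

**Theorem 4.2 (Nearly equivalent structures).** Suppose Assumptions 1 and 3 hold. There are a constant $\rho_*>0$ and parameters $\theta(s)\in\Theta$ with kernels $K_s$, $0\le s\le2\rho_*$, such that $\theta(0)=(0,1,\rho_*,g)$ and

$$
\rho(s)=\frac{\rho_*-s}{1-s}+O(s/\Delta),\qquad\kappa(s)=\rho_*-s+O(s/\Delta).
$$

One of them has $\rho(s)=0$. There are also Gaussian laws for $(z,u)$ satisfying Assumption 2 under which the distributions $\mathbb P_s$ of $(y,z)$ obey

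$$
\mathrm{KL}(\mathbb P_0,\mathbb P_s)\lesssim s^2\min\Big\{\frac{\mathcal S}{\tau^2},\ \sum_{q\in\Omega}a_q^2\Big\}.
$$

If the minimum tends to zero, no test can asymptotically distinguish this Gaussian-kernel SAR model from a model without endogenous spillovers. For $\nu=0$, the disturbances in the proof are $I-\rho G$ applied to white noise, which is the disturbance form of Niu and Xu (2026).

## 5 Estimation

### 5.1 The minimax rate

Define the GMM estimator

$$
\hat\theta\in\arg\min_{\theta\in\Theta}\ \sup_{H\in\mathcal H}\big|(y-\Pi_\theta z)^\top Hz\big|.
$$

A minimizer exists because $\mathcal K$ is compact in the Schwartz space. We make no claim about the cost of computing it.

**Theorem 5.1 (Minimax rate).** Suppose Assumptions 1–3 hold, with weights (S) on a torus or a region, or weights (M) on a torus. Let $\gamma$ be given by (2).

(i) Uniformly over the model, $|\hat\kappa-\kappa_0|=O_p(\gamma)$. For every $\varepsilon\in(0,1)$,

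$$
h(\hat\theta,\theta_0)=O_p\big(\gamma+(\tau/\sqrt V)^{1-\varepsilon}\big).
$$

(ii) There is a constant $c_*>0$ such that, for large $V$, every estimator $\tilde\kappa$ satisfies

$$
\sup\ \mathbb P(|\tilde\kappa-\kappa_0|\ge c_*\gamma)\ge1/4,
$$

where the supremum is over the model. The same holds for $\rho$.

Thus $\gamma$ is the minimax rate for $\kappa$. The coefficient $\rho$ is uniformly consistently estimable if and only if $\gamma\to0$. Its minimax rate is also $\gamma$ whenever $\mathcal S\le V^{1-r}$ for some fixed $r>0$.

### 5.2 Feasible inference

Put $\hat e=y-\Pi_{\hat\theta}z$, $\hat H=\hat S^\top T(\hat K,\hat K)\hat S^\top$ and $\hat{\mathcal Q}=\mathcal Q(\hat K,\hat K)$. Define

$$
\check\kappa=\hat\kappa+\frac{\hat e^\top\hat Hz}{\hat c^2\hat{\mathcal Q}},\qquad
\mathrm{se}=\frac{\|\hat H^\top\hat e\|_2}{\hat c^2\hat{\mathcal Q}}.
$$

**Theorem 5.2 (Inference).** Under the conditions of Theorem 5.1, suppose $\gamma\le V^{-r}$ for some fixed $r>0$. Then $\mathrm{se}=O_p(\gamma)$. Along any sequence of laws for which $\gamma/\mathrm{se}=O_p(1)$,

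$$
(\check\kappa-\kappa_0)/\mathrm{se}\Rightarrow\mathcal N(0,1).
$$

The last condition excludes disturbances that are much less noisy than the chosen $\nu$ allows. The theorem gives a test of $\rho=0$ that requires neither a parametric kernel nor a model of the error covariance.

## 6 Examples

Let $\Delta^{1/d}$ be an integer, and divide $\Omega$ into $N$ congruent subcubes. The *grid* places a unit at each center. The *jittered grid* places one independent uniform unit in each subcube. The *modulated grid*, on the torus, adds $(\sigma\ell/2\pi)\sin(2\pi x_1/\ell)$ to the first coordinate of each grid point $x$. Here the integer wavelength $\ell$ divides $L$, and the amplitude $\sigma\ge0$ is at most a small constant.

**Proposition 6.1.** Suppose $\Delta\ge V^{r}$ and $P\le V^{1-r}$ for some fixed $r>0$. The designs below satisfy Assumption 3 for suitable $m$ and $A$, with indices of the stated orders. For the random designs, this holds with probability arbitrarily close to one when the constants are large enough.

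| Design | $\mathcal I$ | $\mathcal J$ (torus) |
|---|---|---|
| Grid | $1+P$ | $1$ |
| Modulated grid | $1+V\sigma^2$ | $1+V\sigma^2\ell^{-4}$ |
| Jittered grid | $1+P+V\Delta^{-1-2/d}$ | $1+V\Delta^{-1-2/d}$ |
| Independent uniform | $1+P+V/\Delta$ | $1+V/\Delta$ |

For the grid on the torus, $\sum_qa_q^2\to0$.

Three consequences follow, stated for $\nu=0$.

1. **Neighborhood size does not determine the rate.** Under (S), with $N$ and $\Delta$ given, varying $\sigma$ produces every rate between $\sqrt{\Delta/N}$ and one.
2. **An edge is enough.** Under (S), the grid on a planar square has rate $(\Delta/N)^{1/4}$, which tends to zero whenever $\Delta=o(N)$. On the torus, the same grid admits no uniformly consistent estimator.
3. **Normalization changes what is informative.** Under (M), the modulated grid has $\mathcal S\asymp1+V\sigma^2(\ell^{-4}+\Delta^{-1})$. With $d=2$, $\ell=L$ and fixed $\sigma>0$, row normalization slows the rate from $\sqrt{\Delta/N}$ to $\min\{1,\Delta/\sqrt N\}$.

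## 7 Conclusion

For the densely populated designs studied here, an unknown smooth kernel leaves endogenous spillovers estimable exactly to the extent that the population is irregular. Sums draw information from density variation and boundaries. Means, on the torus, draw it from curvature and from variation in the feedback of a unit on itself. The indices $\mathcal I$ and $\mathcal J$ give the order of attainable precision before any outcome is observed.

## Appendix A: Proofs

Let $\varpi(x)=(1+|x|)^{-d-2}$. We use

$$
\varpi(x-v)\varpi(v-w)\lesssim\varpi(x-w),\qquad
\int_\Omega\int_{\mathbb X\setminus\Omega}\varpi(x-v)\,dv\,dx\lesssim P. \tag{6}
$$

The second bound follows from $\lambda(\Omega\setminus(\Omega+v))\le|v|P$.

Every cell contains a unit, so $1/\Delta\lesssim\eta$. Fix $\iota=V^{-1/A'}$, with $A'$ so large that $\eta^{1/2}$, $(P/V)^{1/2}$ and $V^{-1/d}$ are at most $\iota$.

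Every $K\in\mathcal K$ is bounded below on a fixed ball around zero. Hence $n$ and $1/n$ are bounded, with all their derivatives. Since $nG$ is symmetric, $(G^r)^\top=nG^rn^{-1}$. It follows that $G$, $S^{\pm1}$ and $\Pi_\theta$ have bounded absolute row and column sums, and are Lipschitz in $\theta$ in these norms.

### A.1 Geometric estimates

Define

$$
a(x)=\sum_qa_q\varpi(x-q),\qquad j_0(x)=\sum_qj_q\varpi(x-q),\qquad j=j_0+a/\Delta .
$$

These functions are bounded, and $j\lesssim a$. Write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Put $\bar a=a$ under (S) and $\bar a=j+\|j\|/\sqrt V$ under (M).

A function $E$ has *envelope* $\alpha$ if its derivatives of order at most $2d$ are $O(\alpha(x)\varpi(x-w))$. All envelopes below vary by a bounded factor over unit distances. For such functions, integrals against $\mu$ are bounded by multiples of integrals over $\Omega$.

For a matrix $X$ with entrywise absolute value $|X|$, put $\|X\|_\nu=\|X\|_F+\nu\||X|^\top\mathbf 1\|_2$. Multiplication on either side by a matrix with bounded absolute row and column sums increases this norm by at most a constant factor.

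**Lemma A.1.**

(i) $\|a\|^2+P\lesssim\sum_{q\in\Omega}a_q^2\lesssim\mathcal I$. Under (M), $\|j\|^2\lesssim\mathcal J+\mathcal I/\Delta^2$. Hence $\|\bar a\|^2\lesssim\mathcal S$.

(ii) For some $p_1=p_1(d,m)$ and every Schwartz function $\phi$, $|\int\phi\,d\xi|\lesssim|\phi(x+\cdot)|_{p_1}a(x)$. If $\phi$ is orthogonal to all affine functions on $\mathbb R^d$, then $a$ may be replaced by $j_0$.

(iii) If $E,E'$ have envelopes $\alpha,\alpha'$, then $\|[E]\|_F\lesssim\|\alpha\|$, $\|[E]\|_\nu\lesssim\tau\|\alpha\|$, and

$$
\langle Q[E]^\circ Q,[E']\rangle=\iint_{\Omega^2}EE'+O(\eta\|\alpha\|\|\alpha'\|).
$$

(iv) $D_\zeta$ has envelope $a$, and under (M) it has envelope $j$. The function $U$ has envelope $\bar a$. Also $\|Z\|_F^2\lesssim\mathcal I/\Delta$ and $\|T\|_\nu\lesssim\tau\sqrt{\mathcal S}$. Each of these objects is Lipschitz in $(K,K')$ for $|\cdot|_{p_0}$, $p_0=p_1+3d+2$, with a Lipschitz bound of the same form.

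*Proof.* (i) Young's inequality bounds the contribution of $q\in\Omega$ to $\|a\|^2$ by a multiple of $\sum_{q\in\Omega}a_q^2$. The remaining $q$ contribute $O(P)$ by (6). Each boundary lattice point has $a_q\gtrsim1$, as a test function supported outside $\Omega$ shows. This gives the bound on $P$. Young's inequality also gives the bound on $j$.

(ii) The first claim follows from a partition of unity. For the second, the Fourier transform of $\phi$ and its gradient vanish at zero. Apply Taylor's formula near zero, and divide by the squared frequency elsewhere. This gives $\phi=\sum_{|l|=2}\partial^l\phi_l$, with each Schwartz seminorm of $\phi_l$ bounded by a higher seminorm of $\phi$. Now apply the partition of unity to each $\phi_l$.

(iii) We have $\|[E]\|_F^2=\iint E^2\,d\mu\,d\mu$. The absolute sum of column $i$ is $O((\varpi*\alpha1_\Omega)(w_i))$, so the vector of column sums has norm $O(\sqrt\Delta\|\alpha\|)$. The weights $Q$ give each cell its Lebesgue mass. On a pair of cells, $EE'$ oscillates by $O(\eta\alpha\alpha'\varpi^2)$. Removing the diagonal costs $O(\|\alpha\|\|\alpha'\|/\Delta)$.

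(iv) Let $\phi(v)$ be a derivative of $\bar K(x-v)\bar K'(v-w)$ in $(x,w)$, of order at most $2d$. Then $|\phi(x+\cdot)|_{p_1}\lesssim|K|_{p_0}|K'|_{p_0}\varpi(x-w)$, where on the torus only the second factor is periodized. Part (ii) settles case (S). Under (M), $n'\zeta=\xi-\bar K'*\xi$. With $\chi=\phi/n'$,

$$
\int\phi\,d\zeta=\int(\chi-K'*\chi)\,d\xi-k'\int K'*\chi\,d\xi .
$$

The first integrand is orthogonal to affine functions because $K'$ is an even density. This gives the envelope $j$.

Next, $|\bar\zeta|\lesssim V^{-1}\iint|D_\zeta|\lesssim\|j\|/\sqrt V$, which gives the envelope of $U$. Direct multiplication gives

$$
\Delta(GG')_{ii}=\frac{(\bar K*\bar K')(0)+D_\zeta(w_i,w_i)-\Delta kk'/n'(w_i)}{n(w_i)}. \tag{7}
$$

This is a constant plus $O(a(w_i))$, which bounds $Z$. Since $\|Z\|_\nu\le2\|Z\|_F$, the bound on $T$ follows from (iii) and (2). The Lipschitz bounds follow by applying the same estimates to differences, one factor at a time. ∎

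We now fix $p>p_0$. We choose it so that the unit ball of $|\cdot|_p$ has log covering numbers $O(r^{-1/2})$ at radius $r$ in $|\cdot|_{p_0}$. To see that this is possible, truncate at $|x|\asymp r^{-1/(p-p_0)}$. On each remaining unit cube, each derivative of order at most $p_0$ ranges over a class with log covering number $O(r^{-d/(p-p_0)})$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). After allowing for the polynomial weight and the number of cubes, the exponent still tends to zero as $p\to\infty$.

**Lemma A.2 (Decomposition).** In (4), write $h=h(\theta,\theta')$. Then

$$
nY=n\operatorname{diag}(\upsilon(w_i))+[\,B+f(x)\bar K'(x-w)+tD_\zeta+tR\,], \tag{8}
$$

where

$$
\begin{aligned}
B&=c_1\bar K-c_2\bar K'+t(\bar K*\bar K'-k\bar K'-k'\bar K),&
f&=c_2(1-n/n')+tk(1-1/n'),\\
R&=k'\bar K(x-w)\{1-1/n'(w)\},&
\upsilon&=b-c_1k/n+c_2k'/n'+tkk'/(nn').
\end{aligned}
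$$

The term $f(x)\bar K'(x-w)$ has envelope $hj$, and $R$ has envelope $a/\Delta$. With $b_0=b-c_1k+c_2k'+tkk'$, we have $|\upsilon-b_0|\lesssim ha/\Delta$. Under (S), $f$, $R$ and $\upsilon-b_0$ vanish.

Let $\bar f$ be the average of $f$ over $\Omega$, and put

$$
B^*=B+\bar f\bar K'+t\bar\zeta\,\bar K*\bar K',\qquad F=(f(x)-\bar f)\bar K'(x-w)+tD_{\zeta_0}.
$$

Then the bracket in (8) equals $[B^*+F+tR]$, the function $F$ has envelope $h\bar a$, and

$$
h\lesssim|B^*|_p+|t|+|b|. \tag{9}
$$

*Proof.* Identity (8) follows by inserting $G=n^{-1}([\bar K]-kI)$ in (4) and using $[\bar K]n'^{-1}[\bar K']=[\bar K*\bar K'+D_\zeta]$.

Under (M), $n'-n=(K'-K)*\xi+(k'K'-kK)*\xi$, and $K'-K$ is orthogonal to affine functions. Lemma A.1(ii) shows that $n'-n$ and its derivatives of order at most $2d$ are $O(hj)$. It also shows that $n-1$ and its derivatives are $O(a)$. The stated bounds follow, because $|t|+|c_1-c_2|+\Delta|k-k'|\lesssim h$.

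Let $h_*$ be the right side of (9), and let $\bar r$ be the average of $n/n'$. In the norm $|\cdot|_p$,

$$
c_1(1+k)K-c_2(1+k')\bar rK'=O(h_*).
$$

Integrating shows that the two coefficients differ by $O(h_*)$. Hence $|c_1||K-K'|_p\lesssim h_*$. Since $c_1=c-\rho b$ and $|c|\ge1/A$, we get $|K-K'|_p\lesssim h_*$. Then $k-k'$ and $\bar r-1$ are $O(h_*)$, and therefore so is $c_1-c_2$. Since $c_2=c'+\rho'b$, the same holds for $c-c'$. Equation (5) now bounds $\rho-\rho'$, and the definition of $c$ bounds $\beta_2-\beta_2'$. ∎

**Lemma A.3 (Orthogonality).** We have $\iint_{\Omega^2}UF=t\|U\|^2_{L^2(\Omega^2)}$. For any $\tilde B$,

$$
\Big|\iint_{\Omega^2}\tilde BU\Big|\lesssim P|\tilde B|_p,\qquad
\Big|\iint_{\Omega^2}\tilde BF\Big|\lesssim hP|\tilde B|_p,
$$

and $P\lesssim\iota\sqrt{V\mathcal S}$.

*Proof.* Put $\phi(v)=\iint_{\Omega^2}\tilde B(x-w)\bar K(x-v)\bar K'(v-w)\,dx\,dw$. Then $\iint_{\Omega^2}\tilde BD_{\zeta_0}=\int\phi\,d\zeta_0$.

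On the torus, $\phi$ is constant and $\zeta_0$ has mass zero, so this integral vanishes. Under (M), taking $\tilde B=\bar K'$ gives $\int\varphi=0$. Also $\int(f-\bar f)=0$. Thus $U$ and $F$ are orthogonal to every $\tilde B$. Under (M), $U(x,\cdot)$ is orthogonal to $\bar K'(x-\cdot)$ for each $x$, which proves the first claim. Under (S), that claim holds because $F=tU$.

In a region, let $\phi_0$ be the constant obtained by integrating over $\mathbb R^{2d}$ instead. Then $|\phi-\phi_0|\lesssim|\tilde B|_p\,\varpi*1_{\Omega^c}$ and $|\phi|\lesssim|\tilde B|_p\,\varpi*1_\Omega$. The measure $\xi_\Omega=\mu-1_\Omega\lambda$ has mass zero, so by (6),

$$
\int\phi\,d\xi=\int(\phi-\phi_0)\,d\xi_\Omega-\int_{\Omega^c}\phi=O(P|\tilde B|_p).
$$

Finally, $P\le\iota^2V$ and $P\lesssim\mathcal I=\mathcal S$. ∎

**Lemma A.4 (Strength).** Uniformly in $K,K'\in\mathcal K$, $1+\mathcal Q(K,K')\asymp\mathcal S$.

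*Proof.* The upper bound follows from Lemma A.1. In this proof, hats denote Fourier transforms. Frequency integrals use the Plancherel measure, which on the torus is $V^{-1}$ times the sum over $(2\pi/L)\mathbb Z^d$.

Let $\|\cdot\|_{-r}$ be the norm of the Sobolev space $H^{-r}(\mathbb X)$, with $r=m+d+2$. A partition of unity and the Sobolev embedding on unit cubes give

$$
\|\xi_\Omega\|_{-r}^2\lesssim\mathcal I,\qquad\text{and under (M)}\qquad\|\nabla^2\xi\|_{-r}^2\lesssim\mathcal J. \tag{10}
$$

Exponential decay makes $\widehat K$ and $\widehat K'$ real analytic. They are therefore nonzero almost everywhere, and they are not constant. Consequently, for every $\omega$, the quantities

$$
\int\widehat K'(\psi)^2\widehat K(\psi+\omega)^2\,d\psi,\qquad
\min_{s\in\mathbb C}\int\widehat K'(\psi)^2|\widehat K(\psi+\omega)-s|^2\,d\psi \tag{11}
$$

are positive when the integrals run over $\mathbb R^d$. By compactness, they are bounded below uniformly in $K,K'\in\mathcal K$ and $|\omega|\le\omega_0$, for each fixed $\omega_0$. The same holds on a large torus, because the Riemann sums converge uniformly.

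*Case (S).* By Plancherel's theorem and (11),

$$
\|D_{\xi_\Omega}\|^2_{L^2(\mathbb X^2)}\gtrsim\int_{|\omega|\le\omega_0}|\widehat\xi_\Omega|^2 .
$$

The functions $1_{\Omega^2}D_\xi-D_{\xi_\Omega}$ and $1_\Omega\,(g*\xi)-g*\xi_\Omega$ are bounded and, by (6), have $L^1$ norm $O(P)$. Their squared $L^2$ norms are thus $O(P)$. By (10), we can fix $\omega_0$ so that frequencies above $\omega_0$ contribute at most $\mathcal I/4$ to $\|g*\xi_\Omega\|^2_{L^2(\mathbb X)}$. Combining these facts gives

$$
\mathcal I\lesssim\mathcal Q+1+P.
$$

This suffices if $P=o(\mathcal I)$. Otherwise the cell masses are asymptotically uniform, so $\sup|D_{\xi_\Omega}|\to0$ and

$$
D_\xi(x,w)=-\int_{\Omega^c}\bar K(x-v)\bar K'(v-w)\,dv+o(1).
$$

The integral is bounded below when $x$ and $w$ lie within a small fixed distance of the midpoint of a boundary face. Summing over faces gives $\mathcal Q\gtrsim P$.

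*Case (M), curvature.* The Fourier coefficient of $U$ at the frequency pair $(\psi+\omega,-\psi)$ is

$$
(1+k')\widehat K'(\psi)\{(1+k)\widehat K(\psi+\omega)\widehat\zeta_0(\omega)-\widehat\varphi(\omega)\}.
$$

By (11),

$$
\|U\|^2_{L^2(\Omega^2)}\gtrsim\int_{|\omega|\le\omega_0}|\widehat\zeta_0|^2. \tag{12}
$$

Recall that $n'\zeta=(\xi-K'*\xi)-k'K'*\xi$. We have $1-\widehat K'(\omega)\asymp\min\{|\omega|^2,1\}$, because $K'$ is an even density, bounded below near zero, with bounded second moment. Multiplication by $n'$ or $1/n'$ is bounded on each Sobolev space. With (10), these facts give

$$
\|\zeta_0\|_{-r}^2\lesssim\mathcal J+\mathcal I/\Delta^2,\qquad
\mathcal J-1\lesssim\|\zeta\|_{-r-1}^2+\mathcal I/\Delta^2 .
$$

Since $\int n'\,d\zeta=0$ and $\int n'=V$, we have $V\bar\zeta=-\int n'\,d\zeta_0$. Thus $\sqrt V|\bar\zeta|\lesssim\|\zeta_0\|_{-r-1}$, and so $\|\zeta\|_{-r-1}\lesssim\|\zeta_0\|_{-r-1}$. Moreover,

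$$
\|\zeta_0\|^2_{-r-1}\le\int_{|\omega|\le\omega_0}|\widehat\zeta_0|^2+\omega_0^{-2}\|\zeta_0\|_{-r}^2 .
$$

Fix $\omega_0$ large enough to absorb the resulting multiple of $\mathcal J$. Then (12) yields

$$
\mathcal J\lesssim1+\|U\|_{L^2(\Omega^2)}^2+\mathcal I/\Delta^2. \tag{13}
$$

*Case (M), own feedback.* Lemma A.1(ii) gives $n-g*\mu=(\bar K-g)*\xi=O(j)$. So (7) equals

$$
\frac{(\bar K*\bar K')(0)}{(g*\mu)(w_i)}-\Delta kk'+O(j(w_i)).
$$

Both $(\bar K*\bar K')(0)$ and $g*\mu$ are bounded above and away from zero. Therefore

$$
\min_s\int(g*\mu-s)^2\,d\mu\lesssim\Delta\|Z\|_F^2+\|j\|^2 .
$$

We have $|\nabla(g*\mu)|\lesssim a$. By Assumption 3(i), replacing $\mu$ by $\lambda$ as the integrating measure costs a constant factor and an error $O(\eta^2\mathcal I)$. The resulting minimum is $\mathcal I-1$. Hence

$$
\mathcal I\lesssim\Delta\|Z\|_F^2+\mathcal J. \tag{14}
$$

Since $\tau^2\lesssim\Delta$, (13) and (14) give $\mathcal S\lesssim1+\mathcal Q+\mathcal I/\Delta^2$. The last term is $o(\mathcal S)$. ∎

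### A.2 Proof of Theorem 4.1

We have $\langle S^\top WS'^\top,\Pi_\theta-\Pi_{\theta'}\rangle=\langle W,Y\rangle$. Since $Y_{ii}=b+t(GG')_{ii}$ and $(GG')_{ii}=O(1/\Delta)$, the choice $W=W_1$ gives

$$
|b|\lesssim M/\sqrt N+|t|/\Delta. \tag{15}
$$

Put $x=|B^*|_p$ and $\mathcal E=\iota(\sqrt Vx+\sqrt{\mathcal S}h)$. The envelope of $R$ has norm $O(\sqrt{\mathcal I}/\Delta)=O(\iota\sqrt{\mathcal S})$. Also

$$
\iint_{\Omega^2}B^*(v-w)^2\,dv\,dw=V\|B^*\|^2_{L^2(\mathbb R^d)}+O(\iota Vx^2),
$$

by (6) in a region and by the decay of $B^*$ on the torus. Take $\tilde B=B^*/x$ in $W_2$, omitting this step if $x=0$. Lemmas A.1(iii), A.2 and A.3 give

$$
\langle W_2,Y\rangle=\frac{\sqrt V\|B^*\|_{L^2(\mathbb R^d)}^2}{x}+O(\mathcal E),\qquad
\langle W_3,Y\rangle=\frac{t\,\mathcal Q(K,K')}{\sqrt{\mathcal S}}+O(\mathcal E). \tag{16}
$$

The functions $B^*$ lie in a bounded subset of the Schwartz space. Splitting space and frequency at a radius $s\ge1$ gives $x\lesssim s^{2p+d}\|B^*\|_{L^2(\mathbb R^d)}+s^{-r}$ for every fixed $r$. Optimizing in $s$ shows that $\|B^*\|_{L^2(\mathbb R^d)}^2\gtrsim x^{2+\varepsilon}$ for every fixed $\varepsilon>0$.

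Combine this with (9), (15), (16), Lemma A.4 and $|t|\lesssim1$:

$$
\sqrt{\mathcal S}|t|+\sqrt Vx^{1+\varepsilon}\lesssim M+\iota\sqrt Vx+\iota\sqrt{\mathcal S}|t| .
$$

The last term is absorbed on the left. If $x\le V^{-1/2}$, the middle term is at most one. Otherwise $x^\varepsilon\ge V^{-\varepsilon/2}$, which dominates $\iota$ when $\varepsilon<2/A'$, so the middle term is absorbed too. Since $x$ is bounded, we conclude for every $\varepsilon>0$ that

$$
\sqrt{\mathcal S}|t|+\sqrt Vx^{1+\varepsilon}\lesssim M. \tag{17}
$$

The theorem follows from (5), (9), (15) and (17). ∎

### A.3 Proof of Theorem 4.2

*The path.* Let $m_g=\int e^{|x|}g$. Then $|\partial^lg^{*r}(x)|\le\frac12A_{|l|}m_g^{r-1}e^{-|x|}$, so $K_s\in\mathcal K$ for $s\le1/(2m_g)$. Take $\rho_*=\frac14\min\{\bar\rho,1/(2m_g)\}$, $\theta=(0,1,\rho_*,g)$ and $K'=K_s$.

The kernels satisfy $(1-s)K-K'+sK*K'=0$. Let $\mathsf g$ be the Fourier transform of $\bar K$ minus the constant $k$, and define $\mathsf g'$ likewise. With $m_s=k'-(1-s)k=O(s/\Delta)$, the identity becomes

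$$
-m_s+(1-s+k')\mathsf g-\{1+(1-s)k\}\mathsf g'+s\,\mathsf g\mathsf g'=0. \tag{18}
$$

Define $\theta'=\theta(s)$ by

$$
\Lambda=\frac1{1-s+k'-\rho_*m_s},\quad\beta_1'=\Lambda m_s,\quad\beta_2'=\Lambda\{1+(1-s)k\},\quad\rho'=\rho_*\beta_2'-\Lambda s.
$$

These formulas give the stated expansions, and $\theta(s)\in\Theta$ for large $V$. They give $\rho'=0$ at $s=\rho_*(1+k)/(1+\rho_*k)$.

The Fourier transform of $B$, plus $b_0$, equals $b+c_1\mathsf g-c_2\mathsf g'+t\mathsf g\mathsf g'$. This is $\Lambda$ times the left side of (18). Hence $b_0=0$ and $B=0$.

Since $h\lesssim s$, Lemma A.2 now gives $Y=\operatorname{diag}(\upsilon(w_i))+[E]$. The function $E$ has both $s\bar a$ and $sa$ as envelopes. The diagonal term vanishes under (S), and under (M) its squared Frobenius norm is $O(s^2\|a\|^2/\Delta)$.

*The laws.* Let $J$ have Fourier transform $(1+|\omega|^2)^{-d}$. Define $\mathsf L:L^2(\mathbb X)\to\mathbb R^N$ by $\mathsf L\phi=S^{-1}((J*\phi)(w_i))_i$. For every $s$, let $z\sim\mathcal N(0,I)$ and let the reduced-form error be independent of $z$, with

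$$
e\sim\mathcal N(0,\Sigma),\qquad\Sigma=\sigma_0^2(I+\nu^2\mathsf L\mathsf L^*).
$$

Since $\|J\|_{L^2(\mathbb X)}\lesssim1$, we have $\|\mathsf L^*\mathbf v\|_{L^2(\mathbb X)}\lesssim\|\mathbf v\|_1$. Thus $u=S'e$ satisfies Assumption 2 when $\sigma_0$ is a small constant.

*The divergence.* We have

$$
\mathrm{KL}(\mathbb P_0,\mathbb P_s)=\tfrac12\|\Sigma^{-1/2}S^{-1}YS'^{-1}\|_F^2\lesssim\sum_i\upsilon(w_i)^2+\|\Sigma^{-1/2}S^{-1}[E]\|_F^2 .
$$

Using $\Sigma\succeq\sigma_0^2I$, the last term is $O(s^2\min\{\|a\|^2,\mathcal S\})$. This proves the bound in terms of $\sum a_q^2$.

Column $i$ of $S^{-1}[E]$ is $\mathsf L\phi_i$, where $\phi_i=(1-\nabla^2)^dE(\cdot,w_i)/\Delta$. If $\nu>0$, then $\|\Sigma^{-1/2}\mathsf L\|_{\rm op}\le1/(\sigma_0\nu)$. The last term is therefore also at most a multiple of

$$
\nu^{-2}\sum_i\|\phi_i\|^2_{L^2(\mathbb X)}\lesssim\frac{s^2}{\nu^2\Delta}\int_{\mathbb X}\bar a^2\,(\varpi*1_\Omega)\lesssim\frac{s^2(\|\bar a\|^2+P)}{\nu^2\Delta}.
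$$

Together, the two bounds give $O(s^2\mathcal S/\tau^2)$. Under (M), the diagonal term is $O(s^2\mathcal I/\Delta)$, which is also $O(s^2\mathcal S/\tau^2)$. ∎

### A.4 Proof of Theorem 5.1

Define the random seminorm

$$
\mathcal R(X)=|z^\top Xz-\operatorname{tr}X|+|e^\top Xz|+\|X^\top z\|_2+\|X^\top e\|_2 .
$$

**Lemma A.5.** Let $\vartheta$ range over a product of a fixed number of copies of $\Theta$ and of the unit ball of $|\cdot|_p$, with distances between functions measured in $|\cdot|_{p_0}$. Suppose $\|X_\vartheta\|_\nu\le s$ and $\vartheta\mapsto X_\vartheta$ is $s$-Lipschitz in $\|\cdot\|_\nu$. Then

$$
\mathbb E\sup_\vartheta\mathcal R(X_\vartheta)\lesssim s,\qquad
\mathbb E\sup_{\operatorname{dist}(\vartheta,\vartheta_0)\le r}\mathcal R(X_\vartheta-X_{\vartheta_0})\lesssim s\sqrt r .
$$

*Proof.* We first show that $\|\mathcal R(X)\|_{\psi_1}\lesssim\|X\|_\nu$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that

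$$
\mathbb P(|z^\top Xz-\operatorname{tr}X|>x)\le2\exp\big(-C^{-1}\min\{x^2/\|X\|_F^2,\ x/\|X\|_{\rm op}\}\big).
$$

This handles the first term. The vector $e$ satisfies the bound in Assumption 2 with a larger constant. Summing squared $\psi_2$ norms over coordinates shows that $\|X^\top e\|_2$ and $\|X^\top z\|_2$ have $\psi_2$ norm $O(\|X\|_\nu)$. Given $e$, the variable $e^\top Xz$ is sub-Gaussian with scale $\|X^\top e\|_2$. Its $\psi_1$ norm is therefore $O(\|X\|_\nu)$.

For a separable process whose increments have $\psi_1$ norm bounded by the distance, the expected largest increment is at most a multiple of $\int_0^{\rm diam}\log(1+\mathsf D(x))\,dx$, where $\mathsf D$ is the packing number (van der Vaart and Wellner, 1996, Corollary 2.2.5). Apply this to $\vartheta\mapsto\mathcal R(X_\vartheta-X_{\vartheta_0})/s$. By the choice of $p$, the integrand is $O(x^{-1/2})$. ∎

*Part (i).* By Lemma A.1, Lemma A.5 applies with $s\asymp\tau$ to the families $H$ and $(\Pi_{\theta_0}-\Pi_\theta)^\top H$, where $H\in\mathcal H$ and $\theta\in\Theta$. Hence

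$$
\sup_{\theta,H}\big|(y-\Pi_\theta z)^\top Hz-\langle H,\Pi_{\theta_0}-\Pi_\theta\rangle\big|=O_p(\tau).
$$

The criterion is thus $O_p(\tau)$ at $\theta_0$, and therefore at $\hat\theta$. It follows that $M=O_p(\tau)$ for the pair $(\hat\theta,\theta_0)$. Theorem 4.1 and the boundedness of $\Theta$ prove (i).

*Part (ii).* In Theorem 4.2, take $s$ to be a small constant multiple of $\gamma$, so that $\mathrm{KL}\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $\kappa$, and those of $\rho$, differ by at least a multiple of $\gamma$. Any estimator therefore errs by at least half that gap, with probability at least $1/4$, under one of the two laws.

The final claims follow from $\tau/\sqrt V\lesssim\tau/\sqrt{\mathcal S}$ and $(\tau/\sqrt V)^{1-\varepsilon}\le\tau V^{(\varepsilon-1)/2}$. ∎

### A.5 Proof of Theorem 5.2

Here $\gamma=\tau/\sqrt{\mathcal S}$, and $\hat{\mathcal Q}\asymp\mathcal S$ by Lemma A.4. Use the notation of Section A.2 with $(\theta,\theta')=(\hat\theta,\theta_0)$. Equations (9), (15) and (17) give, for every $\varepsilon>0$,

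$$
t=O_p(\gamma),\qquad b=o_p(\gamma),\qquad h=O_p(\gamma V^\varepsilon),\qquad\sqrt V|B^*|_p=O_p(\tau V^\varepsilon).
$$

By Lemma A.2, the off-diagonal part of $Y$ has Frobenius norm $O_p(\tau V^\varepsilon)$. By (7), the diagonal part has norm at most $|\langle W_1,Y\rangle|+O(|t|\sqrt{\mathcal I/\Delta})=O_p(\tau)$. Thus $\|Y\|_F=O_p(\tau V^\varepsilon)$.

Let $H_\theta=S^\top T(K,K)S^\top$ and $H_0=H_{\theta_0}$. Apply the local bound of Lemma A.5, with $s\asymp\tau\sqrt{\mathcal S}$, to $H_\theta$ and $(\Pi_{\theta_0}-\Pi_\theta)^\top H_\theta$. Since $h=o_p(1)$,

$$
\begin{aligned}
\hat e^\top\hat Hz&=e^\top H_0z-\langle\hat H,\Pi_{\hat\theta}-\Pi_{\theta_0}\rangle+o_p(\tau\sqrt{\mathcal S}),\\
\|\hat H^\top\hat e\|_2&=\|H_0^\top e\|_2+o_p(\tau\sqrt{\mathcal S}).
\end{aligned}\tag{19}
$$

In particular, $\mathrm{se}=O_p(\gamma)$.

The inner product in (19) equals $\langle T(\hat K,\hat K),Y+Y\Gamma\rangle$, where $\Gamma=S_0^{-1}(\hat S-S_0)$. The matrix $\Gamma$ has operator norm $O(h)$, and its columns have Euclidean norm $O(h/\sqrt\Delta)$. The off-diagonal and diagonal parts of $T$ have Frobenius norms $O(\sqrt{\mathcal S})$ and $O(\tau\sqrt{\mathcal S})$. Since $\tau\lesssim\sqrt\Delta$, the term containing $\Gamma$ is $O(h\sqrt{\mathcal S}\|Y\|_F)$.

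Replacing $T(\hat K,\hat K)$ by $T(\hat K,K_0)$ in the remaining term costs $O(h\sqrt{\mathcal S}\|Y\|_F+h|t|\mathcal S)$. Here we use that $Z$ has trace zero. Now apply (16) and $\mathcal Q(\hat K,K_0)=\hat{\mathcal Q}+O(h\mathcal S)$. Since $\gamma\le V^{-r}$, taking $\varepsilon$ small gives

$$
\langle\hat H,\Pi_{\hat\theta}-\Pi_{\theta_0}\rangle=t\hat{\mathcal Q}+o_p(\tau\sqrt{\mathcal S}).
$$

By (5), $t=\hat c^2(\hat\kappa-\kappa_0)+o_p(\gamma)$. Therefore

$$
\hat c^2\hat{\mathcal Q}(\check\kappa-\kappa_0)=e^\top H_0z+o_p(\tau\sqrt{\mathcal S}).
$$

The condition $\gamma/\mathrm{se}=O_p(1)$ and (19) give $\tau\sqrt{\mathcal S}/\|H_0^\top e\|_2=O_p(1)$. The columns of $H_0$ have bounded absolute sums, so

$$
\mathbb E\sum_i(H_0^\top e)_i^4\lesssim\|H_0\|_\nu^2\lesssim\tau^2\mathcal S.
$$

Hence $\sum_i(H_0^\top e)_i^4/\|H_0^\top e\|_2^4\to0$ in probability. Lyapunov's theorem, applied conditionally on $e$, gives $e^\top H_0z/\|H_0^\top e\|_2\Rightarrow\mathcal N(0,1)$. Slutsky's lemma completes the proof. ∎

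## Appendix B: Verification for the Examples

*Proof of Proposition 6.1.* Take $1/\eta=\lfloor\Delta^{1/(2d)}\rfloor$. For the grid and the jittered grid, counting subcubes gives $\mu(\text{cell})/\eta^d\to1$ uniformly. Bernstein's inequality gives the same for independent locations. For the modulated grid, the ratio stays between positive constants. This verifies parts (i) and (iii) of Assumption 3.

Lemma A.1(ii) and the first inequality of Lemma A.1(i) do not use Assumption 3(ii). They give $\mathcal I-1\lesssim\sum_{q\in\Omega}a_q^2$ and, on the torus, $\mathcal J-1\lesssim\sum_qj_q^2$. It therefore suffices to bound these sums above, and the indices below, by the entries of the table. Lattice points within distance $2\sqrt d$ of the boundary contribute $O(P)$ to $\sum a_q^2$.

*Deterministic grids.* Let $m>d$. By Poisson summation, the grid integrates an interior test function with error $O(\Delta^{-m/d})$. Choose $m$ so that $V\Delta^{-2m/d}\to0$. This gives the upper bounds for the grid. In a region, $g*\xi=-g*1_{\Omega^c}+o(1)$, so $\mathcal I\gtrsim P$.

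For the modulated grid, a change of variables shows that $\mu$ agrees, up to the same error, with an $\ell$-periodic density $1-\sigma\cos(2\pi x_1/\ell)+O(\sigma^2)$. Its second derivatives are $O(\sigma\ell^{-2})$. This gives the upper bounds. The Fourier coefficient at frequency $2\pi/\ell$ gives the lower bounds.

*Random designs.* Put $s^2=1/\Delta$ for independent locations and $s^2=\Delta^{-1-2/d}$ for the jittered grid. In both cases $\mathbb E\mu=1_\Omega\lambda$ and

$$
\operatorname{Var}\int\phi\,d\mu\lesssim s^2\|\phi\|_{H^1}^2. \tag{20}
$$

For the jittered grid, this is Poincaré's inequality on each subcube.

Expand a test function in a Fourier series on $q+[-2,2]^d$, and multiply each term by a fixed smooth cutoff equal to one on $q+[-1,1]^d$. The coefficient at $l\in\mathbb Z^d$ is $O((1+|l|)^{-m})$. For $m\ge d+2$, (20) then gives $\mathbb Ea_q^2\lesssim s^2$ at interior points. Markov's inequality and $j_q\le a_q$ give the upper bounds.

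For the lower bounds, write $g*\xi=\sum_i\chi_i-g*1_{\Omega^c}$ in $L^2(\Omega)$, where

$$
\chi_i=\Delta^{-1}\{g(\cdot-w_i)-\mathbb Eg(\cdot-w_i)\}.
$$

The $\chi_i$ are independent and centered. They satisfy $\|\chi_i\|^2\lesssim s^2/\Delta$ and $\mathbb E\|\chi_i\|^2\asymp s^2/\Delta$. Thus $\sum_i\|\chi_i\|^2\asymp Vs^2$ with probability tending to one.

By (20), the covariance operator of $\sum_i\chi_i$ has norm $O(s^2)$. Its trace is $O(Vs^2)$. Hence $\sum_{i\ne l}\int_\Omega\chi_i\chi_l$ has variance $O(Vs^4)$ and is $o_p(Vs^2)$.

Finally, $\|g*1_{\Omega^c}\|^2\asymp P$, and its inner product with $\sum_i\chi_i$ is $O_p(s\sqrt P)=o_p(Vs^2+P)$. Therefore $\mathcal I\gtrsim1+P+Vs^2$. On the torus, the same argument with $\nabla^2g$ in place of $g$ gives $\mathcal J\gtrsim1+Vs^2$. ∎
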